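\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\lo}{\underline{c}}
\newcommand{\hi}{\overline{c}}
\newcommand{\tr}{^{\mathsf T}}

\title[What Sorted Effects Identify]{What Sorted Effects Identify: An Exact Superposition Principle for Individual Marginal Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
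Sorted effects computed from conditional quantiles describe the effects on individuals when individuals keep their ranks. We determine what they reveal without this assumption. The treatment is continuous and conditionally exogenous, unobserved heterogeneity is unrestricted, effects are integrable, and the conditional quantile function is continuously differentiable with a positive derivative in the rank. For a scalar treatment, the identified set for the distribution of individual marginal effects is \emph{exactly} the set of mean-preserving spreads of the distribution of sorted effects. The set stays the same if no rank may move by more than $\eta$, for any $\eta>0$. With any number of treatments, every continuous and nondegenerate conditional distribution of effects centered at the quantile derivative is compatible with the data. This is a converse to the identity of Hoderlein and Mammen. If the outcome has full support and the densities involved are positive and continuous, polynomial response functions suffice to generate the conditional distribution. For a scalar treatment we deduce sharp bounds on the share of people harmed when effects are bounded, and we show that without such a bound the composition of the most affected group is essentially unrestricted.

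The results follow from an exact superposition principle for the continuity equation. Under continuity and nondegeneracy conditions, it prescribes the entire conditional distribution of the derivative, where the classical principle prescribes the mean. It holds when there is one treatment or one outcome, and fails in all other dimensions.

\medskip
\noindent\emph{Keywords}: Sorted Effect, Marginal Effect, Nonseparable Model, Partial Identification, Rank Invariance, Classification Analysis, Superposition Principle
\end{abstract}

\maketitle

\section{Introduction}

The marginal effect of a price, a dose or a transfer usually differs among people who look alike. Consider the model
$$
Y=\Gamma(T),\qquad \Gamma \text{ independent of } T \text{ given } W,
$$
where $Y$ is an outcome, $T$ is a continuous treatment, $W$ is a vector of controls, and the random function $\Gamma$ is the individual's response. It covers nonseparable models $Y=g(T,W,\epsilon)$ with $\epsilon$ of any dimension. The individual marginal effect is $V=\nabla\Gamma(T)$. Its distribution tells us how many people lose from an increase in $T$, and by how much.

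Chernozhukov, Fern\'andez-Val and Luo \cite{CFL} proposed to display heterogeneity by sorting partial effects. To account for unobservables, they use the conditional quantile function $Q(t,w,\tau)$ of $Y$ and treat the rank $\tau$ as a covariate. The sorted partial effect (SPE) is then
$$
\Delta^*(u)=u\text{-quantile of }\Delta(T,W,U),\qquad \Delta=\partial_tQ,\quad U\sim U(0,1).
$$
Under rank invariance, that is, when $\Gamma(t)=Q(t,W,U)$, the SPE is the quantile function $V^*$ of $V$. Rank invariance says that the response curves of two people with the same controls never cross, which is rarely known. What does the SPE say about $V$ in general, and do the data say anything more?

For a scalar treatment and a regular quantile function $Q$, this paper gives a complete answer. An integrable quantile function $V^*$ is generated by some model compatible with the data if and only if
\begin{equation}\label{eq:main}
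\int_u^1V^*(s)\,ds\ \ge\ \int_u^1\Delta^*(s)\,ds\quad\text{for all }u\in[0,1],\quad\text{with equality at }u=0 .
\end{equation}
Thus the one curve $\Delta^*$ carries all the information that the distribution of $(Y,T,W)$ holds about the distribution of individual marginal effects. Its tail averages are sharp bounds. Its value at a given $u$, however, places no restriction on $V^*(u)$. Approximate rank invariance does not help: the identified set is a single point when ranks cannot move, and is the whole set \eqref{eq:main} as soon as they can move by any positive amount.

The necessity of \eqref{eq:main} follows from Jensen's inequality and the identity of Hoderlein and Mammen \cite{HM},
\begin{equation}\label{eq:HM}
\Ep[V\mid T=t,\,W=w,\,Y=Q(t,w,\tau)]=\Delta(t,w,\tau).
\end{equation}
Our contribution is the converse, which we prove for the whole conditional distribution and for any number of treatments. Any continuous, nondegenerate and integrable family of conditional distributions with the means \eqref{eq:HM} is generated by a model. The difficulty is that slopes cannot be assigned separately at each treatment value. People with different slopes move apart, and this changes the distribution of outcomes at the other treatment values. One population of curves must match the prescribed distributions of levels and slopes over a continuum of treatments.

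We construct such a population by splitting the prescribed distribution repeatedly into two halves, each of which obeys the continuity equation. Choosing a half at random at each stage produces a martingale. In its limit, all people with the same treatment and outcome have the same slope, so their responses are the quantile curves of that subpopulation. A martingale preserves its mean, and so the subpopulations add up to the prescribed distribution without error. A second argument shows that, for positive continuous densities, the responses can be taken to be polynomials.

\medskip\noindent\textbf{Related literature:}
Identity \eqref{eq:HM} was studied further by Sasaki \cite{Sas}. Hausman and Newey \cite{HN} used the fact that the quantile curves themselves form an observationally equivalent model. Kasy \cite{Kas} used the continuity equation to characterize conditional average effects on vector outcomes. These results concern conditional means or the rank invariant model, and do not describe the possible distributions of $V$. For a binary treatment, see \cite{HSC,FP,FR} for bounds on the distribution of effects. The analog of \eqref{eq:main} is necessary there \cite{CSS}, but convex order conditions are not sufficient even for uniform outcomes \cite{MWW}.

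The closest mathematical results are superposition principles. For one treatment, Young's principle \cite{You,Ber} places a distribution of levels and slopes that obeys the continuity equation in the closed convex hull of those generated by curves. Ambrosio's principle \cite{AC} represents its mean slope by actual curves. For one outcome, Korda and R\'ios-Zertuche \cite[Theorem 2.2]{KR} represent it by actual functions, for test functions that are affine in the gradient. Their Example 1.1 shows that an exact representation can fail. Under our continuity and nondegeneracy conditions, we obtain a representation by actual functions that holds for all test functions, with no closure. The localized waves in the proof are a standard device of convex integration, as in \cite{DS}. Reaching extreme points by a martingale goes back at least to Edgar \cite{Edg}, and Bressan and Staicu \cite{BS} constructed random extremal solutions of differential inclusions. Theorem \ref{thm:set} also uses Kellerer's Lipschitz kernels \cite{Kel}.

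\medskip\noindent\textbf{Outline of the paper:}
Section \ref{sec:effects} defines the effects and states the consequences for sorted effects and classification analysis. Section \ref{sec:theory} gives the assumptions and the identification theorems. Appendix \ref{app:key} states the superposition results. Appendices \ref{app:main} and \ref{app:proofs} contain the proofs.

\section{Sorted Effects and Individual Effects}\label{sec:effects}

\subsection{Effects of Interest}
The treatment takes values in a bounded open box in $\R^k$, which we normalize to $\Omega=(0,1)^k$. The controls $W$ are a random vector and may include a control function. Let $F(y\mid t,w)$ be the conditional distribution function of the scalar outcome. Responses lie in the Sobolev space $\WW=W^{1,1}(\Omega)$ of integrable functions with integrable gradient, with norm $\|\cdot\|$. When $k=1$ these are the absolutely continuous functions.

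\begin{definition}[Model]
A \emph{model} is a Borel family $(P_w)$ of distributions on $\WW$ such that, for almost every $w$, a draw $\Gamma\sim P_w$ satisfies $\Ep\|\Gamma\|<\infty$ and $\Gamma(t)\sim F(\cdot\mid t,w)$ for almost every $t$. The model has \emph{slippage at most $\eta$} if, almost surely,
$$
|F(\Gamma(t)\mid t,w)-F(\Gamma(t')\mid t',w)|\le\eta\quad\text{for almost all }(t,t').
$$
\end{definition}

Given $(T,W)$, we draw $\Gamma\sim P_W$ and set $Y=\Gamma(T)$ and $V=\nabla\Gamma(T)$. These are well defined almost surely, because $T$ will have a density given $W$. Every model reproduces the distribution of $(Y,T,W)$. Slippage $\eta=1$ is no restriction, and $\eta=0$ is rank invariance.

Let $U=F(Y\mid T,W)$ be the rank at the treatment received. Put $X=(T,W,U)$ and $\Delta(x)=\nabla_tQ(t,w,\tau)$ for $x=(t,w,\tau)$. We evaluate effects in a target population, which may reweight $(T,W)$, and write $\mu$ for the distribution of $X$ there. Probabilities and expectations involving $(X,V)$ refer to this population.

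\begin{definition}[Identified set]
The set $\mathcal I_\eta$ consists of the distributions of $V$ with finite mean that arise in models with slippage at most $\eta$. When $k=1$, the \emph{sorted individual effect} is $V^*(u)=\inf\{c:\Pr(V\le c)\ge u\}$, and the SPE $\Delta^*(u)$ is defined in the same way from $\Delta(X)$.
\end{definition}

\begin{example}[Normal linear regression]
Suppose that $Y\mid T\sim N(\beta T,1)$, so that the SPE is constant at $\beta$. With independent standard normal $\epsilon_1$ and $\epsilon_2$, the responses
$$
\Gamma(t)=\beta t+\epsilon_1\cos(\sigma t)+\epsilon_2\sin(\sigma t)
$$
reproduce the data and give $V\sim N(\beta,\sigma^2)$. This construction relies on the rotation invariance of the normal distribution. Theorem \ref{thm:set} shows that every distribution with mean $\beta$ can occur, including skewed and discrete ones, and with arbitrarily small slippage. \qed
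\end{example}

\subsection{Identification of Sorted Individual Effects}
The first corollary states the main result in terms of sorted curves. Conditions {\sf S.1} and {\sf S.2} are given in Section \ref{sec:theory}. They ask for a continuous treatment, a smooth quantile function and finite means.

\begin{corollary}[Sharp bounds]\label{cor:bounds}
Suppose that {\sf S.1} and {\sf S.2} hold and $k=1$. Consider models with slippage at most $\eta$, for any fixed $\eta>0$.

(a) An integrable quantile function is the function $V^*$ of such a model if and only if it satisfies \eqref{eq:main}. In particular, for each $u\in(0,1)$, $V^*(u)$ can be any real number.

(b) Suppose that $\lo\le\Delta(X)\le\hi$ almost surely, for finite $\lo$ and $\hi$, and impose $\lo\le V\le\hi$ almost surely. Then, for $\lo<c<\hi$,
$$
L(c):=\frac{\Ep(c-\Delta(X))_+}{c-\lo}\ \le\ \Pr(V<c)\ \le\ \Pr(V\le c)\ \le\ 1-\frac{\Ep(\Delta(X)-c)_+}{\hi-c}=:H(c),
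$$
and one model attains both outer bounds. The value $V^*(u)=c$ is possible if $L(c)<u\le H(c)$, and only if $L(c)\le u\le H(c)$.
\end{corollary}

When $\lo<0<\hi$, the number $L(0)$ is the smallest share of people harmed that the data allow.

\subsection{Identification of the Most Affected Group}
The classification analysis of \cite{CFL} describes the people with $\Delta(X)>\Delta^*(1-u)$. By \eqref{eq:HM}, the average of $\Delta(X)$ in this group equals the average individual effect in the group. The people with the largest individual effects may be quite different.

\begin{corollary}[Classification analysis]\label{cor:ca}
Suppose that {\sf S.1} and {\sf S.2} hold, $k=1$ and $\eta>0$. Let $s(x)\in(0,1)$ be a Borel function that is continuous in $(t,\tau)$.

(a) With $u=\Ep s(X)$, there is a model with slippage at most $\eta$ in which
$$
\Pr\big(V>V^*(1-u)\mid X\big)=s(X).
$$

(b) Let $\lo<c<\hi$. If a model with $\lo\le V\le\hi$ has $\Pr(V>c\mid X)=s(X)$, then
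\begin{equation}\label{eq:ca}
sc+(1-s)\lo\ \le\ \Delta\ \le\ s\hi+(1-s)c\qquad\mu\text{-almost everywhere}.
\end{equation}
If both inequalities hold strictly at every $x$, such a model exists, with slippage at most $\eta$.
\end{corollary}

\section{Detailed Identification Theory}\label{sec:theory}

\subsection{The Conditional Distribution of Effects}
We use the following conditions on the data and on the target population.

\smallskip
{\sf S.1}. For every $w$, $T$ has a positive density on $\Omega$ given $W=w$. The function $Q$ is Borel. For every $w$, the map $(t,\tau)\mapsto Q(t,w,\tau)$ is continuously differentiable on $\Omega\times(0,1)$, $\partial_\tau Q>0$, and $|Q|+|\nabla_tQ|$ is integrable over $\Omega\times(0,1)$.

\smallskip
{\sf S.2}. Under $\mu$, the distribution of $(T,W)$ is absolutely continuous with respect to its distribution in the data, $U$ is uniform and independent of $(T,W)$, and $\int|\Delta|\,d\mu<\infty$.

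\smallskip
The function $\Delta$ may have critical points or be constant, and $W$ may be discrete.

Continuity and closure of distributions refer to the Wasserstein distance $d_1$ of order one. Convergence in $d_1$ is equivalent to convergence of the integrals of all continuous functions of at most linear growth. A distribution is \emph{nondegenerate} if no affine hyperplane has probability one.

\begin{definition}[Regular kernel]
A Borel family $K(x,\cdot)$ of distributions on $\R^k$ is \emph{centered} if $K(x,\cdot)$ has mean $\Delta(x)$ and $\iiint|v|\,K(t,w,\tau,dv)\,dt\,d\tau<\infty$ for every $w$. It is \emph{regular} if, in addition, for every $w$ there is an open set $O_w\subseteq\Omega\times(0,1)$ on which $K$ is nondegenerate and continuous in $(t,\tau)$, and outside of which $K(x,\cdot)$ is the point mass at $\Delta(x)$.
\end{definition}

When $k=1$, every centered kernel that is continuous in $(t,\tau)$ is regular. Indeed, one can take for $O_w$ the set where $\int|v-\Delta(x)|\,K(x,dv)>0$.

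\begin{theorem}[Converse to the Hoderlein--Mammen identity]\label{thm:kernel}
Suppose that {\sf S.1} and {\sf S.2} hold, and let $k\ge1$.

(a) In every model, the conditional distribution of $V$ given $X$ has mean $\Delta(X)$.

(b) For every regular kernel $K$ and every $\eta>0$, there is a model with slippage at most $\eta$ in which the conditional distribution of $V$ given $X$ is $K(X,\cdot)$.
\end{theorem}

Part (a) is the result of \cite{HM}, restated for our class of responses. Proposition \ref{prop:limits} shows that neither continuity nor nondegeneracy can simply be deleted from part (b).

\subsection{The Identified Set}
Let $\lambda$ be the distribution of $\Delta(X)$. Let $\mathcal S$ be the set of its mean-preserving spreads, that is, the distributions $\nu$ with finite mean such that $\int\varphi\,d\nu\ge\int\varphi\,d\lambda$ for all convex $\varphi:\R^k\to\R$.

\begin{theorem}[Identified set]\label{thm:set}
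Suppose that {\sf S.1} and {\sf S.2} hold. Then $\mathcal I_0=\{\lambda\}$, and for every $\eta>0$:

(a) if $k=1$, then $\mathcal I_\eta=\mathcal S$;

(b) for every $k$, the closure of $\mathcal I_\eta$ is $\mathcal S$.
\end{theorem}

\subsection{Smooth Responses}
The responses constructed for Theorem \ref{thm:kernel} may have discontinuous derivatives. The next result shows that qualitative smoothness leaves the closure of the identified set unchanged, under one more condition.

\smallskip
{\sf S.3}. For every $w$, $Q$ is continuously differentiable in $(t,\tau)$ on $\Ob\times(0,1)$ with $\partial_\tau Q>0$, and $\tau\mapsto Q(t,w,\tau)$ has range $\R$ for every $t\in\Ob$.

\smallskip
Let $p_1,p_2,\ldots$ list the polynomials on $\R^k$ with rational coefficients. A \emph{polynomial model} is a model whose responses have the form
\begin{equation}\label{eq:poly}
\Gamma(t)=p_J(t)+A+B\tr t,
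\end{equation}
with a latent class $J\in\mathbb N$, a random intercept $A$ and a random slope $B$.

\begin{theorem}[Polynomial responses]\label{thm:poly}
Suppose that {\sf S.1}--{\sf S.3} hold.

(a) Let $C\subseteq\R^k$ be open and convex. Let $K$ be a centered kernel, defined for $t\in\Ob$ and carried by $C$. Suppose that, for every $w$, it has a density that is positive and continuous in $(t,\tau,v)\in\Ob\times(0,1)\times C$. Then $K$ is the conditional distribution of $V$ given $X$ in a polynomial model with $\nabla\Gamma(t)\in C$ for all $t\in\Ob$.

(b) The distributions of $V$ with finite mean in polynomial models form a dense subset of $\mathcal S$. If $k=1$, they include $\nu*N(0,\sigma^2)$ for all $\nu\in\mathcal S$ and $\sigma>0$.
\end{theorem}

\begin{remark}[Scope]
Theorem \ref{thm:poly} does not bound the slippage, the degrees or the curvature of the polynomials. A numerical bound on curvature is a real restriction, which we do not study. At zero curvature one has the linear random coefficient model, which can be point identified \cite{BH}. Our results also concern derivatives, not discrete changes. For example, if $T$ is binary and both potential outcomes are uniform on $(0,1)$, the SPE is zero, but only spreads carried by $[-1,1]$ can occur. \qed
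\end{remark}

\begin{remark}[Several outcomes and instruments]
Theorem \ref{thm:super} below also covers one treatment with several outcomes. It therefore applies when a continuous scalar instrument plays the role of $t$, and the pair of an endogenous treatment and an outcome plays the role of $y$. Suppose that the kernel in that theorem is carried by $\{v_1>0\}$. Then the first coordinate of the constructed response is strictly increasing, so the second is a function of the first. Monotonicity and exclusion thus hold automatically, and the marginal effect of the treatment is $v_2/v_1$. Among densities and kernels with the regularity required there, the continuity equation is the only restriction. \qed
\end{remark}

\appendix

\section{Key Mathematical Results: Exact Superposition}\label{app:key}

\subsection{Notation}
There are no controls in this appendix, and the outcome has dimension $m$. We write $x=(t,y)\in\Omega\times\R^m$ and $\WW=W^{1,1}(\Omega;\R^m)$. Derivatives $v$ lie in $\R^{m\times k}$, with the Euclidean norm.

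A \emph{random response} is a random element $\Gamma$ of $\WW$. Its \emph{profile} is the distribution of $(S,\Gamma(S),\nabla\Gamma(S))$, where $S$ is uniform on $\Omega$ and independent of $\Gamma$. For a density $f$ and a kernel $\kappa$, we write $f\kappa$ for the measure $f(x)\,dx\,\kappa_x(dv)$. We write $\delta_b$ for the kernel of point masses at $b(x)$, and $F(t,y)=\int_{-\infty}^yf(t,y')\,dy'$ when $m=1$.

\begin{definition}[Flow]
A pair $(f,b)$ of Borel functions on $\Omega\times\R^m$, with values in $[0,\infty)$ and $\R^{m\times k}$, is a \emph{flow} if $\int f(t,y)\,dy=1$ for almost every $t$, $\int(|y|+|b|)f\,dx<\infty$, and the continuity equation holds:
\begin{equation}\label{eq:ce}
\int\big(\nabla_t\phi+b\tr\nabla_y\phi\big)f\,dx=0\qquad\text{for all }\phi\in C_c^\infty(\Omega\times\R^m).
\end{equation}
\end{definition}

\subsection{Superposition of Mean Effects}
The following facts are known; see \cite{AC,KR}.

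\begin{lemma}\label{lem:classical}
(a) If $\Ep\|\Gamma\|<\infty$, $\Gamma$ has profile $f\kappa$, and $\kappa_x$ has mean $b(x)$, then $(f,b)$ is a flow.

(b) If $\min(k,m)=1$ and $(f,b)$ is a flow, then $f\delta_b$ is the profile of a random response. When $m=1$, one can take $\Gamma(t)=q(t,U)$, where $q(t,\cdot)$ is the quantile function of $f(t,\cdot)$ and $U$ is uniform on $(0,1)$.
\end{lemma}

\subsection{Superposition of Distributions of Effects}

\begin{theorem}[Exact superposition]\label{thm:super}
Let $\min(k,m)=1$. Let $(f,b)$ be a flow, and let $\kappa$ be a Borel kernel with mean $b$ and $\iint|v|\,\kappa_x(dv)f(x)\,dx<\infty$. Suppose that there is an open set $O\subseteq\Omega\times\R^m$ such that
\begin{itemize}
\item[(i)] $f$ is positive and continuous on $O$;
\item[(ii)] $\kappa_x$ is nondegenerate and continuous in $x$ on $O$;
\item[(iii)] $\kappa=\delta_b$ outside $O$.
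\end{itemize}
Then $f\kappa$ is the profile of a random response $\Gamma$. If $m=1$ and $\eta>0$, one can also require that, almost surely, $|F(t,\Gamma(t))-F(t',\Gamma(t'))|\le\eta$ for almost all $(t,t')$.
\end{theorem}

For the smooth version, let $m=1$ and let $C\subseteq\R^k$ be open and convex. Call a positive continuous function $\rho$ on $\Ob\times\R\times C$ \emph{admissible} if:
\begin{itemize}
\item the integrals $f=\int\rho\,dv$ and $fb=\int v\rho\,dv$ converge absolutely and are continuous on $\Ob\times\R$;
\item $\int f(t,y)\,dy=1$ for every $t\in\Ob$;
\item $\iint|v|\rho\,dv\,dx<\infty$, and $(f,b)$ is a flow.
\end{itemize}

\begin{theorem}[Superposition of polynomials]\label{thm:smooth}
If $\rho$ is admissible, there is a random response of the form \eqref{eq:poly}, with $\nabla\Gamma(\Ob)\subseteq C$, such that $(\Gamma(t),\nabla\Gamma(t))$ has density $\rho(t,\cdot,\cdot)$ for every $t\in\Ob$.
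\end{theorem}

\begin{proposition}[Role of the assumptions]\label{prop:limits}
The first conclusion of Theorem \ref{thm:super} can fail in each of the following cases:

(a) $k\ge2$ and $m\ge2$, with all other assumptions kept;

(b) $k=2$ and $m=1$, with nondegeneracy omitted;

(c) $k=m=1$, with the continuity of $\kappa$ omitted.
\end{proposition}

\section{Proofs of Sections \ref{sec:effects} and \ref{sec:theory}}\label{app:main}

We first record a classical result and a measurability lemma.

\begin{lemma}[Strassen \cite{Str}; Kellerer \cite{Kel}]\label{lem:SK}
If $\nu\in\mathcal S$, there is a kernel $\pi_z$ with mean $z$ such that $\nu=\int\pi_z\,\lambda(dz)$. If $k=1$, it can be chosen so that $d_1(\pi_z,\pi_{z'})=|z-z'|$ for all $z,z'$ in a set of $\lambda$-probability one.
\end{lemma}

For the second statement, see also Theorem 3.2 and Lemma 3.3 of \cite{BHS}.

\begin{lemma}[Measurable choice]\label{lem:select}
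Let $\omega$ range over a standard Borel probability space. Let $\Pi_\omega$ be a Borel family of distributions, and let $\mathbb A$ be a Borel set of pairs $(\omega,\gamma)$ with $\gamma\in\WW$. Suppose that, for almost every $\omega$, $\Pi_\omega$ is the profile of a distribution $P_\omega$ carried by the section $\mathbb A_\omega$. Then $P_\omega$ can be chosen to be Borel in $\omega$.
\end{lemma}

\begin{proof}
Convergence in $\WW$ implies convergence in measure of values and derivatives. Hence the profile of $P$ is a weakly continuous function of $P$. The pairs $(\omega,P)$ such that $P$ has profile $\Pi_\omega$ and $P(\mathbb A_\omega)=1$ therefore form a Borel set. By the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kec}, a Borel set in a product of standard Borel spaces has a universally measurable selection on its projection. This selection agrees almost everywhere with a Borel map.
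\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kernel}]
Fix $w$ and omit it from the notation. By {\sf S.1}, the map $(t,\tau)\mapsto(t,Q(t,\tau))$ is a diffeomorphism of $\Omega\times(0,1)$ onto an open set. The conditional density $f$ of $Y$ is positive and continuous on this set, and can be taken to be zero elsewhere.

(a) In any model, let $b(t,y)$ be the conditional mean of the derivative under the profile. By Lemma \ref{lem:classical}(a), $(f,b)$ is a flow. By Lemma \ref{lem:classical}(b), $\nabla_tQ(t,\tau)=b(t,Q(t,\tau))$ almost everywhere.

(b) Put $b(t,y)=\Delta(t,F(t,y))$ and $\kappa_{(t,y)}=K(t,F(t,y),\cdot)$ where $f>0$. Elsewhere put $b=0$ and $\kappa=\delta_b$. Lemma \ref{lem:classical}(a), applied to $Q(\cdot,U)$, shows that $(f,b)$ is a flow. Theorem \ref{thm:super} applies with $O$ equal to the image of $O_w$. It gives a distribution $P_w$ with profile $f\kappa$ and the required slippage. The slippage condition says that the integral over $(t,t')$ of an indicator vanishes, so it defines a Borel set of pairs $(w,\gamma)$. Lemma \ref{lem:select} now gives a model.

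Both conclusions hold for almost every $(t,w,\tau)$, and so $\mu$-almost everywhere by {\sf S.2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:set}]
With zero slippage, $\Gamma(t)=Q(t,W,U)$ for almost every $t$, so $\mathcal I_0=\{\lambda\}$. Theorem \ref{thm:kernel}(a) and Jensen's inequality give $\mathcal I_\eta\subseteq\mathcal S$. Now let $\nu\in\mathcal S$.

(a) Take the Lipschitz kernel of Lemma \ref{lem:SK}. Since $d_1$ is complete, the kernel extends by continuity to the closure of its domain. On a bounded gap $(z_0,z_1)$ of this closed set, put
$$
\pi_{(1-\alpha)z_0+\alpha z_1}=(1-\alpha)\pi_{z_0}+\alpha\pi_{z_1}.
$$
On an unbounded gap, translate the distribution at the endpoint. The extension is 1-Lipschitz on $\R$ and $\pi_z$ has mean $z$. In particular, $\int|v|\,d\pi_z\le\int|v|\,d\pi_0+|z|$. So $K(x,\cdot)=\pi_{\Delta(x)}$ is centered and continuous in $(t,\tau)$, hence regular. In the model given by Theorem \ref{thm:kernel}(b), $V\sim\int\pi_z\,\lambda(dz)=\nu$.

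(b) The set $\mathcal S$ is closed, because Lipschitz convex functions suffice in its definition. Let $L^1_0$ be the separable Banach space of integrable functions $(0,1)\to\R^k$ with integral zero. By Lemma \ref{lem:SK}, $\nu$ is the distribution of $Z+\xi_Z(U')$, where $Z\sim\lambda$, $U'$ is an independent uniform variable, and $z\mapsto\xi_z$ belongs to $L^1(\lambda;L^1_0)$. Bounded continuous maps $\xi'$ are dense in this space. For such a map, let $K(x,\cdot)$ be the distribution of
\begin{equation}\label{eq:dense}
\Delta(x)+\xi'_{\Delta(x)}(U')+\sigma\epsilon,
\end{equation}
where $\epsilon\sim N(0,I_k)$ is independent of $U'$ and $\sigma>0$. This kernel is regular, with $O_w=\Omega\times(0,1)$. The resulting distribution of $V$ is within $\|\xi-\xi'\|_{L^1}+\sigma\sqrt k$ of $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
(a) Fix $w$. By {\sf S.3}, $F$ and $f$ are continuous on $\Ob\times\R$, and $f>0$. Let $\rho(t,y,v)$ be $f(t,y)$ times the density of $K(t,F(t,y),\cdot)$ at $v$. Its first moment in $v$ is $f\,\Delta(t,F)$, which is continuous. By the proof of Theorem \ref{thm:kernel}(b), $\rho$ is admissible. Apply Theorem \ref{thm:smooth} and then Lemma \ref{lem:select}. The latter applies because the functions \eqref{eq:poly} with $\nabla\Gamma(\Ob)\subseteq C$ form a $\sigma$-compact subset of $\WW$.

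(b) The kernel \eqref{eq:dense} has a positive density. The density is jointly continuous because the normal density is Lipschitz. When $k=1$, the same is true of $\pi_{\Delta(x)}*N(0,\sigma^2)$. Apply (a) with $C=\R^k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bounds}]
(a) On the real line, membership in $\mathcal S$ is equivalent to \eqref{eq:main} \cite[Theorem 3.A.5]{SS}. So the first claim is Theorem \ref{thm:set}(a). Given $c\in\R$, take $0<\alpha<\min(u,1-u)$. Let $V=c$ with probability $1-\alpha$ and $V=c+(\Delta(X)-c)/\alpha$ otherwise, with the choice independent of $X$. Then $\Ep[V\mid X]=\Delta(X)$, so the distribution of $V$ is in $\mathcal S$, and $V^*(u)=c$.

(b) We have $\Ep(c-\Delta(X))_+\le\Ep(c-V)_+\le(c-\lo)\Pr(V<c)$, and the upper bound is symmetric. Given $X$, let $V$ have mean $\Delta(X)$ and take values in $\{\lo,c\}$ if $\Delta(X)\le c$, and in $\{c,\hi\}$ otherwise. The distribution of $V$ is in $\mathcal S$. It puts mass $L(c)$ at $\lo$, mass $1-H(c)$ at $\hi$, and the rest at $c$. It attains both bounds, and its $u$-quantile is $c$ if $L(c)<u\le H(c)$. Conversely, $V^*(u)=c$ implies $\Pr(V<c)\le u\le\Pr(V\le c)$.
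\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ca}]
(a) Let $K$ put mass $s$ at $(1+\Delta_+)/s$ and mass $1-s$ at $-(1+\Delta_-)/(1-s)$. It has mean $\Delta$ and absolute moment $2+|\Delta|$, and it is continuous, so it is regular. In the resulting model, $\Pr(V>0\mid X)=s(X)$ and $\Pr(V\le0)=1-u$. The latter implies that $\{V>0\}$ and $\{V>V^*(1-u)\}$ coincide almost surely.

(b) The inequalities \eqref{eq:ca} follow from Theorem \ref{thm:kernel}(a). For the converse, put mass $s$ at $c+\alpha(\hi-c)$ and mass $1-s$ at $\lo+\alpha(c-\lo)$. As $\alpha$ runs over $[0,1]$, the mean moves linearly from the left side of \eqref{eq:ca} to the right side. It therefore equals $\Delta(x)$ at a unique $\alpha(x)\in(0,1)$, which is continuous in $(t,\tau)$. Apply Theorem \ref{thm:kernel}(b).
\end{proof}

\section{Proofs of Appendix \ref{app:key}}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:classical}}
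(a) The function $t\mapsto\phi(t,\Gamma(t))$ is in $W^{1,1}$ and has compact support, so its gradient integrates to zero. Apply the chain rule and take expectations.

(b) For $k=1$ we use the superposition principle \cite[Theorem 3.4]{AC}. It states that a nonnegative solution of the continuity equation with $\int|b|f/(1+|y|)\,dx<\infty$ is the family of marginals of a measure on absolutely continuous solutions of $\gamma'(t)=b(t,\gamma(t))$.

For $m=1$ we give the argument, since \cite{KR} assume compact support. Use \eqref{eq:ce} with $\phi(t,y)=\int_y^\infty\psi(t,y')\,dy'$ and $\psi\in C_c^\infty(\Omega\times\R)$. A cutoff in $y$ justifies this, because $f$ and $fb$ are integrable. The result is $\nabla_tF=-fb$ in the sense of distributions. For $\alpha\in C[0,1]$ and $A(z)=\int_0^z\alpha$,
$$
\int_0^1q(t,\tau)\alpha(\tau)\,d\tau=\int\big[A(1)1\{y>0\}-A(F(t,y))\big]\,dy .
$$
The integrand on the right is integrable over $\Omega\times\R$, and so is its weak $t$-gradient $\alpha(F)fb$. Hence the left side has weak gradient
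$$
\int\alpha(F)fb\,dy=\int_0^1b(t,q(t,\tau))\,\alpha(\tau)\,d\tau .
$$
Both $q$ and $b(t,q)$ are integrable over $\Omega\times(0,1)$, and $\alpha$ is arbitrary. Testing against a countable $C^1$-dense family in $C_c^\infty(\Omega)$ shows that, for almost every $\tau$, $q(\cdot,\tau)$ belongs to $\WW$ and has gradient $b(t,q(t,\tau))$. \qed

\subsection{Proof of Theorem \ref{thm:super}}
The proof has three steps. Step 1 splits a subpopulation into two halves. Step 2 iterates the split at random. Step 3 represents the limits by responses.

Put $N=km$ and $\bar v=(1,v)\in\R^{1+N}$. Fix $\theta\in(0,1/2]$, with $\theta\le\eta/2$ if $\eta$ is given. A \emph{weight} is a finite sum
$$
r(x,v)=1+\sum_i\alpha_i(x)h_i(v),\qquad\alpha_i\in C_c(O),\quad h_i\text{ bounded and continuous},
$$
such that, with $g_r(x)=\int r\,d\kappa_x$ and $j_r(x)=\int v\,r\,d\kappa_x$,
\begin{equation}\label{eq:weight}
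\inf r>0,\qquad\sup|g_r-1|<\theta,\qquad(g_rf,\ j_r/g_r)\text{ is a flow}.
\end{equation}
The constant $1$ is a weight. Define the dispersion of a weight by
$$
d_r(x)=\int\Big|v-\frac{j_r(x)}{g_r(x)}\Big|\,r(x,v)\,\kappa_x(dv),\qquad D(r)=\int d_r\,f\,dx<\infty .
$$
By (ii), $d_r$ is positive and continuous on $O$. By (iii), it vanishes outside $O$.

\medskip\noindent\textbf{Step 1.}
\emph{For every weight $r$ there is a function $h$ such that $r+h$ and $r-h$ are weights and}
\begin{equation}\label{eq:split}
\int\Big|\int v\,h(x,v)\,\kappa_x(dv)\Big|\,f(x)\,dx\ \ge\ \frac{D(r)}{64N}.
\end{equation}

Fix $x_0\in O$, and write $r_0=r(x_0,\cdot)$ and $b_0=j_r(x_0)/g_r(x_0)$. For some entry $i$ of the matrix $v$, we have $\int|v_i-b_{0,i}|\,r_0\,d\kappa_{x_0}\ge d_r(x_0)/N$. A continuous approximation $\sigma$ to the sign of $v_i-b_{0,i}$ therefore satisfies $|\sigma|\le1$ and
$$
\int\sigma(v)(v_i-b_{0,i})\,r_0\,d\kappa_{x_0}\ge\frac{d_r(x_0)}{2N}.
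$$
Put $\bar\sigma=\int\sigma r_0\,d\kappa_{x_0}/g_r(x_0)$ and $h_0=r_0(\sigma-\bar\sigma)/4$. Then, for some $a\in\R^{m\times k}$,
\begin{equation}\label{eq:h0}
|h_0|\le\frac{r_0}{2},\qquad\int\bar v\,h_0\,d\kappa_{x_0}=(0,a),\qquad|a|\ge\frac{d_r(x_0)}{8N}.
\end{equation}

We next build a solution of the continuity equation that oscillates in the direction $(0,a)$. Since $\min(k,m)=1$, we can write $a=a_1a_2\tr$ with nonzero $a_1\in\R^m$ and $a_2\in\R^k$. Let $I\subset O$ be a closed cube centered at $x_0$, with volume $|I|$. Let $\chi$ be smooth and supported in the interior of $I$, with $0\le\chi\le1$ and $\int\chi\ge0.9|I|$. For $R>0$, put
$$
\phi(x)=R^{-1}\chi(x)\sin(Ra_2\tr t),\qquad z=(z_0,z_1)=\big(-a_1\tr\nabla_y\phi,\ a_1(\nabla_t\phi)\tr\big).
$$
Column $l$ of $z_1$ is $a_1\partial_{t_l}\phi$, and
\begin{equation}\label{eq:wave}
\partial_{t_l}z_0+\operatorname{div}_y(a_1\partial_{t_l}\phi)=0\quad(l=1,\ldots,k),\qquad\int z_0(t,y)\,dy=0 .
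\end{equation}
Let $c(x)=\chi(x)\cos(Ra_2\tr t)$. For fixed $I$ and $\chi$, as $R\to\infty$,
\begin{equation}\label{eq:osc}
z=c\cdot(0,a)+O(1/R)\ \text{ uniformly},\qquad\int|c|\,dx\to\frac2\pi\int\chi\,dx>\frac{|I|}{2}.
\end{equation}

We now find a change of weight whose moments match this wave exactly. Put $\ell(v)=\bar v/|\bar v|$ and $M(x)=\int\bar v\,\ell(v)\tr\kappa_x(dv)$. By (ii), the matrix $M(x)$ is continuous and positive definite on $O$. On $I$, define
$$
e(x)=M(x)^{-1}\Big[\frac{f(x_0)}{f(x)}z(x)-c(x)\int\bar v\,h_0\,d\kappa_x\Big],\qquad h_I(x,v)=c(x)h_0(v)+\ell(v)\tr e(x),
$$
and set both to zero outside $I$. The functions $c$ and $e$ are continuous and supported in the interior of $I$, and
\begin{equation}\label{eq:exact}
f(x)\int\bar v\,h_I(x,v)\,\kappa_x(dv)=f(x_0)z(x).
\end{equation}
By \eqref{eq:h0}, \eqref{eq:osc} and continuity at $x_0$, $\sup|e|$ is as small as we wish if we first take $I$ small and then $R$ large.

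For such $I$ and $R$, the functions $r\pm h_I$ satisfy \eqref{eq:weight}. First, on $I$,
$$
r\pm h_I\ \ge\ \tfrac12\inf r-\sup_{x\in I,\,v}|r(x,v)-r_0(v)|-\sup|e|\ >\ 0 .
$$
Second, \eqref{eq:exact} and \eqref{eq:osc} show that $g_r$ changes by $O(1/R)$. Third, the pair $(g_rf,j_rf)$ changes by $\pm f(x_0)z$, which preserves the continuity equation and the total mass by \eqref{eq:wave}. Moreover, for $I$ small and $R$ large,
$$
\int_I\Big|\int v\,h_I\,d\kappa_x\Big|f\,dx=f(x_0)\int|z_1|\,dx\ \ge\ \frac{f(x_0)|a||I|}{2}\ \ge\ \frac1{32N}\int_Id_rf\,dx .
$$

This construction works for every sufficiently small cube centered at any point of $O$. By Vitali's covering theorem, finitely many disjoint such cubes carry at least half of the integral $D(r)$. The sum $h$ of the corresponding $h_I$ satisfies \eqref{eq:split}. Since the cubes are disjoint, $r\pm h$ are weights.

\medskip\noindent\textbf{Step 2.}
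Let $\omega=(\omega_1,\omega_2,\ldots)$ be independent fair signs. Define random weights by
$$
r^0=1,\qquad r^{n+1}=r^n+\omega_{n+1}h^n,
$$
where $h^n$ is the function that Step 1 gives for $r^n$. Each $r^n$ has finitely many possible values, and
\begin{equation}\label{eq:mean}
\Ep\,r^n(x,v)=1\quad\text{for all }n,x,v.
\end{equation}
Write $g_n$ and $j_n$ for the moments of $r^n$. Draw $x$ from the probability density $f$, independently of $\omega$. Then $(g_n,j_n)$ is a martingale for the filtration generated by $(x,\omega_1,\ldots,\omega_n)$.

The sequence $g_n$ is bounded by 2. For any $\Lambda>0$ we have $|j_n|\le2\Lambda+\int_{|v|>\Lambda}|v|\,r^n\,d\kappa_x$. By \eqref{eq:mean},
$$
\Ep\int(|j_n|-2\Lambda)_+f\,dx\ \le\ \int\!\!\int_{|v|>\Lambda}|v|\,\kappa_x(dv)f(x)\,dx ,
$$
and the right side tends to zero as $\Lambda\to\infty$. So the martingale is uniformly integrable. It converges almost everywhere and in $L^1$ to a Borel limit $(g_\omega(x),j_\omega(x))$, with $|g_\omega-1|\le\theta$. In particular its increments tend to zero in $L^1$, and \eqref{eq:split} gives
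\begin{equation}\label{eq:vanish}
\Ep D(r^n)\ \le\ 64N\ \Ep\int|j_{n+1}-j_n|\,f\,dx\ \to\ 0 .
\end{equation}

Let $\psi(x,v)$ be bounded and 1-Lipschitz. By \eqref{eq:mean} and the definition of $D$,
$$
\Big|\iint\psi\,d\kappa_x\,f\,dx-\Ep\int\psi(x,j_n/g_n)\,g_nf\,dx\Big|\ \le\ \Ep D(r^n).
$$
Put $b_\omega=j_\omega/g_\omega$. Letting $n\to\infty$, with \eqref{eq:vanish} and bounded convergence, gives the identity of measures
\begin{equation}\label{eq:mix}
f\kappa=\Ep\big[(g_\omega f)\,\delta_{b_\omega}\big].
\end{equation}

\medskip\noindent\textbf{Step 3.}
Along a subsequence, $(g_nf,j_nf)\to(g_\omega f,j_\omega f)$ in $L^1(dx)$ for almost every $\omega$. The continuity equation and the mass condition pass to this limit, and $\int|y|g_\omega f\,dx<\infty$ because $g_\omega\le2$. Hence $(g_\omega f,b_\omega)$ is almost surely a flow. By Lemma \ref{lem:classical}(b), $(g_\omega f)\delta_{b_\omega}$ is the profile of a distribution $P_\omega$ on $\WW$.

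When $m=1$, take the responses to be the quantile curves of $g_\omega f$. The distribution function of $g_\omega f(t,\cdot)$ is continuous and differs from $F(t,\cdot)$ by at most $\theta$. The curve with index $\tau$ therefore satisfies $|F(t,\Gamma(t))-\tau|\le\theta\le\eta/2$ for almost every $t$. So $P_\omega$ is carried by responses that satisfy the last requirement of the theorem.

By Lemma \ref{lem:select}, we can choose $P_\omega$ with these properties to be Borel in $\omega$. By \eqref{eq:mix}, the mixture $\Ep P_\omega$ has profile $f\kappa$. \qed

\subsection{Proof of Theorem \ref{thm:smooth}}
It is enough to prove the following claim.

\emph{There is a random response of the form \eqref{eq:poly} such that $(\Gamma(t),\nabla\Gamma(t))$, $t\in\Ob$, stays in a fixed compact subset of $\R\times C$ and has a density $\tilde\rho(t,y,v)$ that is jointly continuous and satisfies $\tilde\rho\le1.9\rho$.}

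Indeed, $2\rho-\tilde\rho$ is then admissible, by Lemma \ref{lem:classical}(a) and linearity. Iterating the claim gives
$$
\rho=\sum_{i=1}^n2^{-i}\tilde\rho_i+2^{-n}\rho_n
$$
with $\rho_n$ admissible. The last term has mass $2^{-n}$ at every $t$. So the mixture that uses the $i$th response with probability $2^{-i}$ has density $\rho(t,\cdot,\cdot)$ at every $t$. We prove the claim in three steps.

\medskip\noindent\textbf{Step 1} (bounded responses).
Fix a nonzero $\zeta_0\in C_c(C)$ with values in $[0,1]$. For $\zeta\in C_c(C)$ with values in $[0,1]$ and equal to one on the support of $\zeta_0$, put
$$
r(x,v)=\zeta(v)+\zeta_0(v)\bar v\tr e(x),\qquad e(x)=\Big(\int\zeta_0\bar v\bar v\tr\rho\,dv\Big)^{-1}\int(1-\zeta)\bar v\rho\,dv .
$$
The function $e$ is continuous. At a given $x_0\in\Ob\times\R$, it tends to zero as $\zeta$ increases to one. So a suitable $\zeta$ gives, for all $x$ near $x_0$,
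\begin{equation}\label{eq:trunc}
0\le r\le\tfrac54,\qquad\int\bar v\,r\rho\,dv=\int\bar v\rho\,dv .
\end{equation}
These conditions are preserved by convex combinations. A locally finite partition of unity in $x$ therefore gives a continuous $r$ that satisfies \eqref{eq:trunc} everywhere. For $x$ in a compact set, its support in $v$ stays in a compact subset of $C$.

Apply Theorem \ref{thm:super} to the kernel with density $r\rho/f$, with $O=\Omega\times\R$ and $\eta=1/24$. The rank $F(S,\Gamma(S))$ is uniform, so it lies in $[2\eta,1-2\eta]$ with probability $5/6$. Hence the event that $F(t,\Gamma(t))\in[\eta,1-\eta]$ for almost every $t$ has probability at least $5/6$. The function $F$ is continuous on $\Ob\times\R$ by Scheff\'e's lemma, so the set $\{\eta\le F\le1-\eta\}$ is bounded by Dini's theorem.

Let $\Gamma_0$ have the distribution of $\Gamma$ conditional on this event. Then $(\Gamma_0,\nabla\Gamma_0)$ lies almost everywhere in a fixed compact convex set $H\subset\R\times C$. The profile of $\Gamma_0$ has density at most $\frac65\cdot\frac54\rho=\frac32\rho$. Let $H_s$ denote the closed $s$-neighborhood of $H$, and fix $s>0$ with $H_{3s}\subset\R\times C$. On the compact set $\mathcal K=\Ob\times H_{3s}$, the function $\rho$ is uniformly continuous and bounded away from zero.

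\medskip\noindent\textbf{Step 2} (polynomial approximation).
A function $\gamma\in\WW$ with $(\gamma,\nabla\gamma)\in H$ almost everywhere is a limit in $\WW$ of polynomials $p_j$ with $(p_j,\nabla p_j)\in H_s$ on $\Ob$. To see this, dilate $\gamma$ slightly about the center of $\Omega$, so that it is defined near $\Ob$. Then mollify it, using the convexity of $H$, and approximate the result in $C^1(\Ob)$.

Let $\Gamma_n$ be the first polynomial in the list that satisfies $(p_j,\nabla p_j)\in H_s$ on $\Ob$ and $\|p_j-\Gamma_0\|<1/n$. This choice is measurable.

\medskip\noindent\textbf{Step 3} (a uniform density bound).
Let $(\alpha,\beta)$ have a Lipschitz density with compact support in $\R\times\R^k$. For $0<\delta<1$, let $\varphi_t$ be the density of $\delta(\alpha+\beta\tr t,\beta)$. It is Lipschitz in $(t,y,v)$ and vanishes outside a ball of radius $O(\delta)$. Let $S$ be uniform on $\Omega$ and independent of $\Gamma_0$, and put $S_t=(1-\delta)t+\delta S$. For every $t\in\Ob$, $S_t$ has a density on $\Omega$ bounded by $\delta^{-k}$. For $n\ge0$, define
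$$
\varrho_n(t,y,v)=\Ep\,\varphi_t\big(y-\Gamma_n(S_t),\ v-(1-\delta)\nabla\Gamma_n(S_t)\big).
$$

By Step 1, $\varrho_0(t,y,v)$ is at most $\frac32(1-\delta)^{-k}$ times the supremum of $\rho$ over the points of $\Ob\times H$ within $O(\delta)$ of $(t,y,v)$. Fix $\delta$ so small that $\varrho_0\le1.6\rho$ on $\mathcal K$, and that for $n\ge1$ the expression inside the expectation vanishes unless $(y,v)\in H_{2s}$. The Lipschitz property of $\varphi_t$ and the density bound for $S_t$ give
$$
\sup|\varrho_n-\varrho_0|\le C_\delta\,\Ep\|\Gamma_n-\Gamma_0\|\to0 .
$$
Fix $n\ge1$ with $\varrho_n\le1.7\rho$ on $\mathcal K$.

For a polynomial $p$, put $\Phi_p(t,y,v)=\varphi_t(y-p(t),v-\nabla p(t))$. This continuous function is the density of the value and gradient at $t$ of the response $p(t)+\delta\alpha+\delta\beta\tr t$. We have $\varrho_n=\Ep\,\Phi_p$ for the random polynomial $p(t)=\Gamma_n(S_t)$. By the strong law of large numbers in the separable Banach space $C(\mathcal K)$, some finite average of functions $\Phi_p$ is at most $1.8\rho$ on $\mathcal K$. Round the coefficients of these finitely many polynomials to nearby rationals. The new average $\tilde\rho$ vanishes outside $\mathcal K$ and is at most $1.9\rho$. It is generated by \eqref{eq:poly}, with $J$ drawn from a finite list independently of $(A,B)=\delta(\alpha,\beta)$. This proves the claim. \qed

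\subsection{Proof of Proposition \ref{prop:limits}}
In each case let $O=\Omega\times(0,1)^m$, let $f$ be the indicator of $O$, and let $b=0$. We define $\kappa$ on $O$ and suppose that $\Gamma$ has profile $f\kappa$.

(a) Let $v_0$ be the matrix with ones in positions $(1,1)$ and $(2,2)$ and zeros elsewhere. Let $\kappa$ be uniform on the union of the balls of radius $R/4$ around $\pm Rv_0$. On these balls, $v_{11}v_{22}-v_{12}v_{21}\ge R^2/2$ and $|v|\le2R$. Almost every $\Gamma$ is then Lipschitz, with coordinates $\Gamma^i\in[0,1]$. For nonnegative $\chi\in C_c^\infty(\Omega)$ with integral one, integration by parts gives
$$
\frac{R^2}{2}\le\int\chi\,(\partial_1\Gamma^1\partial_2\Gamma^2-\partial_2\Gamma^1\partial_1\Gamma^2)
=-\int\Gamma^1(\partial_1\chi\,\partial_2\Gamma^2-\partial_2\chi\,\partial_1\Gamma^2)\le2R\int|\nabla\chi| .
$$
This is false for large $R$.

(b) Let $\kappa$ put mass $1/2$ on each of $\pm(1+t_2,0)$. Then $\partial_2\Gamma=0$, so $\Gamma$ depends only on $t_1$. This contradicts $|\partial_1\Gamma|=1+t_2$.

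(c) Let $a:\R\to(0,1]$ be a Borel function such that $1/a$ is integrable on no interval. Let $\kappa$ put mass $1/2$ on each of $\pm a(y)$. Then $|\Gamma'|=a(\Gamma)>0$ almost everywhere, so the range of $\Gamma$ is a nondegenerate interval. The change of variables formula gives the contradiction
$$
1=\int_0^1\frac{|\Gamma'(t)|}{a(\Gamma(t))}\,dt\ \ge\ \int_{\Gamma(\Omega)}\frac{dy}{a(y)}=\infty .
$$
\qed

\end{document}
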